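\documentclass[11pt]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{techlemma}{Lemma}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}_Y}
\newcommand{\hM}{\widehat{M}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inr}[1]{\langle #1\rangle}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Short Proof of the Error Bound for\\ Collective Matrix Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Collective matrix completion is the joint estimation of several partially
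observed matrices that share their rows and may carry different types of data.
Alaya and Klopp proved that, under exponential family noise and non-uniform
sampling, the nuclear norm penalized likelihood estimator converges at a fast
rate. We give a short, self-contained proof of their main theorem.
Symmetrization, the contraction principle, Talagrand's concentration inequality
and peeling are replaced by one exponential inequality, applied once. That
inequality is proved by changing the sampling variables one at a time. The proof
needs no additional assumption, and gives explicit constants at every confidence
level. We also recover the closed form of the rate, with a smaller logarithmic
term.
\end{abstract}

\section{Introduction}

In noisy matrix completion one estimates a low-rank matrix from a random sample
of noisy entries. In the collective version studied by \citet{AK}, the matrix is
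a concatenation of blocks, and each block has its own exponential family of
noise distributions. Their main result, Theorem~1 of that paper, bounds the
error of the likelihood estimator penalized by the nuclear norm of the whole
matrix. Their Theorem~2 evaluates this bound for a particular regularization
parameter.

\paragraph{Motivations.}
A few lines of convex analysis control the error on the observed entries. The
difficulty is to pass to all the entries, since the error depends on which ones
were observed. This step is known as restricted strong convexity. \citet{AK}
carry it out by peeling: they cut the set of possible errors into shells and sum
a deviation bound over the shells. For the deviation bound they refer to the
proof of Lemma~10 of \citet{K15}, which rests on symmetrization, the contraction
principle and Talagrand's concentration inequality. Our purpose is to show that
this step can be done directly.

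\paragraph{Main contributions and related literature.}
Let $B_k$ be independent Bernoulli variables with means $\pi_k$, and let
$\varepsilon_k$ be independent random signs. We prove that every nonempty
compact set $T\subset[-1,1]^N$ satisfies
\begin{equation}\label{eq:intro}
\E\exp\Big(\max_{x\in T}\sum_k\big(\tfrac{\pi_k}{2}-B_k\big)x_k^2\Big)
\le\exp\Big(2\,\E\max_{x\in T}\sum_k\varepsilon_kB_kx_k\Big).
\end{equation}
The proof reduces to one coordinate, where it uses only elementary bounds on the
exponential and on $y^2-z^2$. On the right of \eqref{eq:intro}, the process is
linear and the expectation is inside the exponential. Markov's inequality
therefore gives a deviation bound in exactly the terms needed for the main
theorem.

Restricted strong convexity for matrix completion goes back to \citet{NW}.
\citet{K14} removed their covering argument, and \citet{K15} treated the
sampling model used here. The resulting scheme is the simplest earlier route to
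the theorem that we know. Variants of it remain in use, for example in
\citet{LW} and \citet{WW}. We keep its deterministic part. In place of peeling
we rescale the error, a standard device for star-shaped classes \citep{BBM}.

We have not found \eqref{eq:intro} in the literature, but it has close
relatives. Its form is that of the inequality
$\E\exp\sup_t(X_t-\frac12\E X_t^2)\le\exp(\E\sup_tX_t)$ of \citet{V} for
centered Gaussian processes. Its left side involves a shifted, or offset,
empirical process, as in \citet{LRS} and \citet{ZH}. \citet{KRV} bound Laplace
transforms of such processes, with an exponential Efron--Stein inequality in
place of Talagrand's. Our proof is a Lindeberg-type replacement. The
interpolating quantity resembles the random playout relaxations of online
learning \citep{RSS}, and the comparison of two maximizers is borrowed from the
proof of the contraction principle \citep{LT}. What makes the argument short is
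that two probabilities match. Removing the exponential costs a halving of the
sampling probability $\pi_k$, and $\pi_k/2$ is exactly the probability that
$\varepsilon_kB_k$ equals a prescribed sign.

The main theorem needs no random matrix theory. Its closed form requires bounds
on two operator norms, which we obtain together and without truncation. The
method for this is the moment comparison of \citet{BvH}, whose results are also
used by \citet{AK}, and we give the argument in full. The separate results of
\citet[Section~4]{AK} on Lipschitz losses are not treated here.

\paragraph{Organization of the paper.}
Section~\ref{sec:model} describes the sampling model, and
Section~\ref{sec:noise} states the results. The whole proof of the main theorem
consists of Appendices~\ref{app:main} and~\ref{app:key}.
Appendices~\ref{app:norms} and~\ref{app:moment} serve only for the closed form.

\subsection{Preliminaries}

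\paragraph{Notation.}
We write $[m]=\{1,\dots,m\}$ and $a\vee b=\max(a,b)$. The operator, nuclear,
Frobenius and entrywise maximum norms of a matrix $A$ are $\norm{A}$,
$\norm{A}_*$, $\norm{A}_F$ and $\norm{A}_\infty$. With
$\inr{A,A'}=\tr(A^\top A')$, we have $|\inr{A,A'}|\le\norm{A}\norm{A'}_*$ and
$\norm{A}_*\le\sqrt{\rk(A)}\,\norm{A}_F$. A subscript on $\E$ indicates the
variables being integrated. The letter $c$ denotes absolute constants.

\section{Collective matrix completion}\label{sec:model}

The data from $V$ sources form matrices $X^v\in\R^{d_u\times d_v}$, $v\in[V]$.
We index their concatenation $X=(X^1,\dots,X^V)$ by $(i,j)\in[d_u]\times[D]$,
where $D=\sum_{v\in[V]}d_v$, and put
\[
N=d_uD,\qquad d=d_u+D.
\]
The mask $B=(B_{ij})$ is independent of $X$ and has independent Bernoulli
entries with means $\pi_{ij}$. One observes $B$ and $Y_{ij}=B_{ij}X_{ij}$.

\begin{assumption}\label{as:p}
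For some $p\in(0,1)$, we have $\pi_{ij}\ge p$ for all $i,j$.
\end{assumption}

The population and empirical squared norms of a matrix are
\[
\norm{A}_{\Pi,F}^2=\sum_{i,j}\pi_{ij}A_{ij}^2,\qquad
\norm{A}_B^2=\sum_{i,j}B_{ij}A_{ij}^2.
\]
Thus $p\norm{A}_F^2\le\norm{A}_{\Pi,F}^2$. We let $\mu$ be an upper bound on all
row sums and all column sums of $(\pi_{ij})$.

\section{Exponential family noise}\label{sec:noise}

The unknown parameter is a matrix $M\in\R^{d_u\times D}$ with
$\norm{M}_\infty\le\gamma$, and $r$ denotes its rank. The entries of $X$ are
independent. If column $j$ belongs to source $v$, then $X_{ij}$ has density
$h^v(x)\exp(xM_{ij}-G^v(M_{ij}))$, and we write $G_j=G^v$ for its log-partition
function.

\begin{assumption}\label{as:G}
There are $K,L_\gamma,U_\gamma>0$ such that each $G^v$ is twice differentiable,
with $L_\gamma^2\le(G^v)''\le U_\gamma^2$, on $[-\gamma-1/K,\gamma+1/K]$.
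\end{assumption}

\subsection{Estimation procedure}

For $\lambda>0$, the estimator is any
\[
\hM\in\argmin_{\norm{W}_\infty\le\gamma}\big\{\cL(W)+\lambda\norm{W}_*\big\},
\qquad
\cL(W)=\frac1N\sum_{i,j}B_{ij}\big(G_j(W_{ij})-Y_{ij}W_{ij}\big).
\]
Let $\Sigma_R$ be the matrix with entries $\varepsilon_{ij}B_{ij}/N$, where the
$\varepsilon_{ij}$ are independent Rademacher variables, independent of $B$.
Inequality \eqref{eq:AK} below is Theorem~1 of \citet{AK}, where it is stated
with probability $1-4/d$.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:p} and~\ref{as:G} hold, and let $t>0$. With probability
at least $1-e^{-t}$, for every positive $\lambda\ge2\norm{\nabla\cL(M)}$,
\begin{equation}\label{eq:main}
\frac1N\norm{\hM-M}_{\Pi,F}^2\le
\max\Big\{\frac{2^9Nr\lambda^2}{pL_\gamma^4},\
\frac{2^{14}Nr\gamma^2(\E\norm{\Sigma_R})^2}{p}+\frac{32\gamma^2t}{N}\Big\}.
\end{equation}
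In particular, with probability at least $1-1/d$, for every such $\lambda$,
\begin{equation}\label{eq:AK}
\frac1N\norm{\hM-M}_{\Pi,F}^2\le\frac{2^{15}}{p}
\max\Big\{Nr\Big(\frac{\lambda^2}{L_\gamma^4}
+\gamma^2(\E\norm{\Sigma_R})^2\Big),\ \frac{\gamma^2\log d}{N}\Big\}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:main}. The two operator norms in the statement
are estimated by the next lemma, proved in Appendix~\ref{app:norms}.

\begin{lemma}\label{lem:norms}
Let Assumption~\ref{as:G} hold, and put $\theta=330(\sqrt\mu+\log d)$. Then
$\E\norm{\Sigma_R}\le\theta/N$, and
$\norm{\nabla\cL(M)}\le(U_\gamma\vee K)\theta/N$ with probability at least
$1-d^{-2}$.
\end{lemma}

\begin{theorem}\label{thm:closed}
Let Assumptions~\ref{as:p} and~\ref{as:G} hold, and fix
$\lambda\ge\lambda_0:=2(U_\gamma\vee K)\theta/N$. With probability at least
$1-2/d$,
\[
\frac1N\norm{\hM-M}_{\Pi,F}^2\le\frac{cr}{pN}
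\Big(\frac{N^2\lambda^2}{L_\gamma^4}+\gamma^2(\mu+\log^2d)\Big).
\]
\end{theorem}

In both theorems, dividing the right side by $p$ gives a bound on
$N^{-1}\norm{\hM-M}_F^2$.

\begin{remark}
For $\lambda=\lambda_0$, Theorem~\ref{thm:closed} gives
\[
\frac1N\norm{\hM-M}_{\Pi,F}^2\le\frac{cr}{pN}
\Big(\gamma^2+\frac{(U_\gamma\vee K)^2}{L_\gamma^4}\Big)(\mu+\log^2d).
\]
Theorem~2 of \citet{AK} is this bound with $\log^3(d_u\vee D)$ in place of
$\log^2d$, for $\lambda$ equal to a large absolute constant times
$(U_\gamma\vee K)(\sqrt\mu+\log^{3/2}(d_u\vee D))/N$. It too follows from
Theorem~\ref{thm:closed}, because $\log d\le3\log^{3/2}(d_u\vee D)$ when
$d_u\vee D\ge2$. For $d_u=D=1$ their statement is vacuous.
\end{remark}

\begin{remark}
The event in Theorem~\ref{thm:main} depends only on the mask. Of the noise
model, the proof uses only that $(G^v)''\ge L_\gamma^2$ on $[-\gamma,\gamma]$.
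\end{remark}

\section{Conclusion}

The error bound for collective matrix completion follows from the optimality of
the estimator and one application of \eqref{eq:intro}. That inequality makes no
use of matrix structure, so it is available for other estimation problems with
bounded parameters and independently sampled coordinates.

\appendix
\numberwithin{equation}{section}

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Put $\Delta=\hM-M$ and $\kappa=\sqrt{32r/p}$. Note that
$\norm{\Delta}_\infty\le2\gamma$.

\medskip\noindent\emph{Step 1: the observed entries.}
This step is the usual one \citep{NW,K14}. Let $P$ and $Q$ be the orthogonal
projectors onto the column and row spaces of $M$. Write
$\Delta=\Delta_1+\Delta_2$, where $\Delta_2=(I-P)\Delta(I-Q)$. The matrix
$\Delta_1=P\Delta+(I-P)\Delta Q$ has rank at most $2r$ and is orthogonal to
$\Delta_2$, so $\norm{\Delta_1}_*\le\sqrt{2r}\norm{\Delta}_F$. The matrices $M$
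and $\Delta_2$ have orthogonal row spaces and orthogonal column spaces, so
$\norm{M+\Delta_2}_*=\norm{M}_*+\norm{\Delta_2}_*$. By the triangle inequality,
\[
\norm{M}_*-\norm{\hM}_*\le\norm{\Delta_1}_*-\norm{\Delta_2}_*
\le2\norm{\Delta_1}_*-\norm{\Delta}_*
\le\frac\kappa2\norm{\Delta}_{\Pi,F}-\norm{\Delta}_*.
\]
Taylor's formula, the condition on $\lambda$ and the optimality of $\hM$ give
\[
\frac{L_\gamma^2}{2N}\norm{\Delta}_B^2-\frac\lambda2\norm{\Delta}_*
\le\cL(\hM)-\cL(M)\le\lambda\big(\norm{M}_*-\norm{\hM}_*\big).
\]
Hence
\begin{equation}\label{eq:basic}
\frac{L_\gamma^2}{N\lambda}\norm{\Delta}_B^2+\norm{\Delta}_*
\le\kappa\norm{\Delta}_{\Pi,F}.
\end{equation}

\medskip\noindent\emph{Step 2: all the entries.}
Put $\rho=N\,\E\norm{\Sigma_R}$ and $s=8\kappa\rho+2\sqrt t$, and consider the
deterministic set
\[
T=\{A\in\R^{d_u\times D}:\norm{A}_\infty\le1,\ \norm{A}_*\le\kappa s\}.
\]
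By duality, $\E\max_{A\in T}\inr{N\Sigma_R,A}\le\kappa s\rho$.
Lemma~\ref{lem:key} and Markov's inequality show that, with probability at least
$1-e^{-t}$,
\begin{equation}\label{eq:rsc}
\tfrac12\norm{A}_{\Pi,F}^2-\norm{A}_B^2\le2\kappa s\rho+t\le\tfrac14s^2
\qquad\text{for all }A\in T.
\end{equation}
Suppose that \eqref{eq:rsc} holds and that $\norm{\Delta}_{\Pi,F}>2\gamma s$.
Then $A=s\Delta/\norm{\Delta}_{\Pi,F}$ lies in $T$, by \eqref{eq:basic}. Since
$\norm{A}_{\Pi,F}=s$, inequality \eqref{eq:rsc} gives
$\norm{A}_{\Pi,F}^2\le4\norm{A}_B^2$. Scaling back and using \eqref{eq:basic}
again, we get
\[
\norm{\Delta}_{\Pi,F}^2\le4\norm{\Delta}_B^2
\le\frac{4\kappa N\lambda}{L_\gamma^2}\norm{\Delta}_{\Pi,F}.
\]
So on the event \eqref{eq:rsc} we always have
$\norm{\Delta}_{\Pi,F}\le\max\{4\kappa N\lambda/L_\gamma^2,\,2\gamma s\}$.
Squaring and using $s^2\le128\kappa^2\rho^2+8t$ proves \eqref{eq:main}. The
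choice $t=\log d$ gives \eqref{eq:AK}. \qed

\subsection{Proofs of Lemma~\ref{lem:norms} and Theorem~\ref{thm:closed}}
\label{app:norms}

The first bound of Lemma~\ref{lem:norms} is Lemma~\ref{lem:moment} for
$Z=N\Sigma_R$. For the second, put $\sigma=U_\gamma\vee K$ and
$\zeta_{ij}=(X_{ij}-G_j'(M_{ij}))/\sigma$. This variable is centered, and by
Assumption~\ref{as:G},
\[
\log\E e^{\pm\zeta_{ij}}
=G_j(M_{ij}\pm1/\sigma)-G_j(M_{ij})\mp G_j'(M_{ij})/\sigma\le\tfrac12.
\]
Thus $\E\zeta_{ij}^{2k}/(2k)!\le\E\cosh\zeta_{ij}-1\le1$ for $k\ge1$. So
Lemma~\ref{lem:moment} applies to
$Z=(B_{ij}\zeta_{ij})=-N\nabla\cL(M)/\sigma$, which proves
Lemma~\ref{lem:norms}.

For Theorem~\ref{thm:closed}, intersect the events of Lemma~\ref{lem:norms} and
of \eqref{eq:AK}. There $\lambda\ge2\norm{\nabla\cL(M)}$. If $r\ge1$, insert
$\E\norm{\Sigma_R}\le\theta/N$ and $\log d\le2r\log^2d$ into \eqref{eq:AK}. If
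$r=0$, then $\hM=M$ by \eqref{eq:basic}. \qed

\section{Technical Lemmas}

\subsection{The lemma used for Theorem~\ref{thm:main}}\label{app:key}

\begin{techlemma}\label{lem:key}
Let $B_1,\dots,B_N$ be independent Bernoulli variables with means
$\pi_1,\dots,\pi_N$. Let $\xi_1,\dots,\xi_N$ be independent variables in
$\{-1,0,1\}$ with $\P[\xi_k=1]=\P[\xi_k=-1]=\pi_k/2$. For every nonempty compact
$T\subset[-1,1]^N$,
\[
\E\exp\Big(\max_{x\in T}\sum_k\big(\tfrac{\pi_k}{2}-B_k\big)x_k^2\Big)
\le\exp\Big(2\,\E\max_{x\in T}\sum_k\xi_kx_k\Big).
\]
\end{techlemma}

\begin{proof}
We may take $\xi$ independent of $B$. For $0\le k\le N$, define a function of
$B_1,\dots,B_k$ by
\[
H_k=\E_\xi\max_{x\in T}\Big\{\sum_{l\le k}\big(\tfrac{\pi_l}{2}-B_l\big)x_l^2
+2\sum_{l>k}\xi_lx_l\Big\}.
\]
The claim is $\E e^{H_N}\le e^{H_0}$, so it suffices to prove
$\E_{B_k}e^{H_k}\le e^{H_{k-1}}$ for each $k\ge1$.

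Fix $B_1,\dots,B_{k-1}$ and put $q=\pi_k/2$. Let $g(x)$ be the sum of the terms
in braces with $l\ne k$. It involves neither $B_k$ nor $\xi_k$. For $B_k=0$ and
$B_k=1$, the maximum equals, respectively,
\[
a=\max_{x\in T}\{g(x)+qx_k^2\}\quad\text{and}\quad
b=\max_{x\in T}\{g(x)-(1-q)x_k^2\}.
\]
Since $0\le x_k^2\le1$, we have $0\le a-b\le1$. Write $\bar a=\E_\xi a$ and
$\bar b=\E_\xi b$. As $e^{-u}\le1-u/2$ on $[0,1]$,
\begin{equation}\label{eq:half}
\E_{B_k}e^{H_k}=e^{\bar a}\big(1-2q+2qe^{-(\bar a-\bar b)}\big)
\le e^{\bar a}\big(1-q(\bar a-\bar b)\big)\le e^{(1-q)\bar a+q\bar b}.
\end{equation}

Now fix $\xi_{k+1},\dots,\xi_N$ as well, and let $y,z\in T$ attain $a,b$. Choose
$\epsilon\in\{-1,1\}$ with $\epsilon(z_k-y_k)=|z_k-y_k|$. We bound the maximum
below by taking $x=z$ when $\xi_k=\epsilon$, which has probability $q$, and
$x=y$ otherwise. Since $\E\xi_k=0$ and $|y_k+z_k|\le2$,
\begin{align*}
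\E_{\xi_k}\max_{x\in T}\{g(x)+2\xi_kx_k\}
&\ge(1-q)g(y)+qg(z)+2q|z_k-y_k|\\
&\ge(1-q)g(y)+qg(z)+q(1-q)(y_k^2-z_k^2)\\
&=(1-q)a+qb.
\end{align*}
Averaging over $\xi_{k+1},\dots,\xi_N$ gives $H_{k-1}\ge(1-q)\bar a+q\bar b$.
Together with \eqref{eq:half}, this completes the proof.
\end{proof}

\subsection{The lemma used for Lemma~\ref{lem:norms}}\label{app:moment}

The following proof is that of Proposition~2.1 of \citet{BvH}, applied after a
rescaling that accommodates sub-exponential entries. Compare also their
Corollary~3.5.

\begin{techlemma}\label{lem:moment}
Let $Z\in\R^{d_u\times D}$ have independent centered entries with
$\E Z_{ij}^{2k}\le(2k)!\,\pi_{ij}$ for all $k\ge1$. Then $\E\norm{Z}\le\theta$
and $\P[\norm{Z}>\theta]\le d^{-2}$, where $\theta=330(\sqrt\mu+\log d)$.
\end{techlemma}

\begin{proof}
Put $n=\lceil\log d\rceil\le2\log d$ and $m=\lceil\mu/n\rceil+n$. With
independent signs $\varepsilon_{ij}$, let
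$\tilde Z=(\varepsilon_{ij}Z_{ij})$, and define the symmetric $d\times d$
matrices
\[
S=\frac1{\sqrt{2n}}\begin{pmatrix}0&\tilde Z\\ \tilde Z^\top&0\end{pmatrix},
\qquad
w=\frac1n\begin{pmatrix}0&(\pi_{ij})\\ (\pi_{ij})^\top&0\end{pmatrix}.
\]
If $Z'$ is an independent copy of $Z$, then $Z-Z'$ has independent symmetric
entries. Jensen's and Minkowski's inequalities therefore give
\[
\E\norm{Z}^{2n}\le\E\norm{Z-Z'}^{2n}\le4^n\,\E\norm{\tilde Z}^{2n}
\le(8n)^n\,\E\tr S^{2n}.
\]
The entries of $w$ are at most $1$, and its row sums are at most $\mu/n$. The
odd moments of $S_{ab}$ vanish. If $g$ is standard Gaussian and $1\le k\le n$,
then $(2k)!=2^kk!\,\E g^{2k}$ and $k!\le n^{k-1}$, so
$\E S_{ab}^{2k}\le w_{ab}\,\E g^{2k}$.

Let $\Gamma$ be a symmetric $m\times m$ matrix with independent standard
Gaussian entries on and above the diagonal. Expand $\E\tr S^{2n}$ and
$\E\tr\Gamma^{2n}$ over closed walks of length $2n$. Group the walks by shape,
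that is, up to relabeling of the vertices. Fix a shape with $\nu$ vertices whose
distinct undirected edges $e$ have multiplicities $n_e$, and put
$\alpha=\prod_e\E g^{n_e}$. It contributes to neither trace unless all $n_e$ are
even, and then $\nu\le n+1$. In that case its contribution to
$\E\tr\Gamma^{2n}$ is
\[
\alpha\,m(m-1)\cdots(m-\nu+1)\ge\alpha\,m\,(\mu/n)^{\nu-1}.
\]
Its contribution to $\E\tr S^{2n}$ is at most $\alpha\,d\,(\mu/n)^{\nu-1}$.
Indeed, each walk contributes at most $\alpha\prod_ew_e$. Keep only the $\nu-1$
edges along which new vertices are reached, and sum over the vertices in reverse
order of appearance. Adding up the shapes, we find
\[
\E\tr S^{2n}\le\frac dm\,\E\tr\Gamma^{2n}\le d\,\E\norm{\Gamma}^{2n}.
\]

The unit sphere of $\R^m$ has a $\frac14$-net $\mathcal N$ with at most $9^m$
points, and $\norm{\Gamma}\le2\max_{u\in\mathcal N}|u^\top\Gamma u|$
\citep[Lemmas~5.2 and~5.4]{Ve}. Each $u^\top\Gamma u$ is a centered Gaussian
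variable of variance at most $2$. Hence
$\E\norm{\Gamma}^{2m}\le72^m\,\E g^{2m}\le(72m)^m$. As $n\le m$, it follows that
$\E\norm{\Gamma}^{2n}\le(72m)^n$. Since $d\le e^n$ and $nm\le\mu+2n^2$, we
obtain
\[
\big(\E\norm{Z}^{2n}\big)^{1/(2n)}\le24\sqrt{e\,nm}\le120(\sqrt\mu+\log d)
\le\theta/e.
\]
Both claims follow, the second by Markov's inequality and $e^{-2n}\le d^{-2}$.
\end{proof}

\end{document}
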